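# Lower bounds for causal forest importance: correcting the leaves is not enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bénard and Josse (2023) measure the contribution of a variable to treatment effect heterogeneity by retraining a causal forest without it. When the variable is a confounder, they add a corrective term and prove consistency. We show that this guarantee cannot be upgraded to a fast rate, even when the forest itself converges fast. The term repairs the estimates within the leaves, but the splits still follow a biased target and are spent on variables that only affect treatment assignment. With $p$ inputs, a linear effect and a linear propensity score, the importance converges with an exponent of exact order $1/p$, while the exponent of the forest does not depend on $p$. In a second example, a variable of arbitrarily small importance is credited with all the heterogeneity until the sample size is exponential in $p$. The inflation factor matches the largest one that the uncorrected measure can have at the same overlap. Standardizing the data, instead of only centering them, removes both failures.

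## 1 Introduction

### 1.1 Context and Objectives

Causal forests (Wager and Athey, 2018; Athey et al., 2019) are widely used to estimate heterogeneous treatment effects, largely because greedy splits can find a few effect modifiers among many inputs. To interpret them, Bénard and Josse (2023) drop a variable, retrain the forest on locally centered data, and compare the two fits. This estimates the importance measure of Hines et al. (2022). Dropping a confounder that modifies the effect biases the retrained forest, so they subtract an estimate of this bias. They prove consistency in fixed dimension, without a rate. Our objective is to determine whether the importance inherits the ability of the forest to ignore irrelevant inputs. It does not.

Existing lower bounds for trees concern problems where the fit on all inputs already fails. The causes include a target depending on many variables (Tan et al., 2022), interactions hidden from greedy splits (Tan et al., 2024), unbalanced splits (Cattaneo et al., 2025), and duplicated columns that keep a modifier out of the candidate set (Niu, 2026). In our examples the inputs are independent, the splits are balanced, the modifiers may be candidates at every node, and the forest with all inputs is provably accurate. The difficulty is created by retraining.

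It is known that residual-on-residual regression on a subset of the covariates targets an overlap-weighted effect, and that reweighting changes this target (Morzywołek et al., 2023; Fisher, 2023). Our results concern what this does to the partitions, and hence to any correction made after they are grown.

**Contributions.** Section 2 gives the sharp factor $\Gamma_\eta$ by which the uncorrected measure can inflate an importance at overlap $\eta$. Section 3 proves a rate $n^{-c/p}$ for the corrected measure, and a general lower bound on the width of the retrained cells. It also shows that standardized forests converge with an exponent that does not depend on how many variables enter the propensity score. Section 4 contains our main results: the exponent $1/p$ is of the right order already in a linear model, and the corrected measure suffers the full inflation $\Gamma_\eta$ up to the threshold $\log n\asymp p$. The results concern the empirical splitting criteria and cover fully grown trees. Proofs are in Appendix A.

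### 1.2 Definitions

We observe $n$ independent copies of $(X,W,Y)$, with inputs $X\in[0,1]^p$, a binary treatment $W$, and outcome $Y=Y(W)$. Write
$$\tau(X)=\mathbb E[Y(1)-Y(0)\mid X],\quad \pi(X)=\mathbb E[W\mid X],\quad m(X)=\mathbb E[Y\mid X],\quad w=\pi(1-\pi).$$

**Assumption 1.** $(Y(0),Y(1))$ is independent of $W$ given $X$, and $\eta\le\pi\le1-\eta$ for some $\eta\in(0,1/2)$.

**Assumption 2.** $X$ is uniform on $[0,1]^p$, $|Y|\le b$, and $\mathbb V[\tau(X)]\ge1/b$.

Thus $w\ge w_\eta:=\eta(1-\eta)$. As in the theory of Bénard and Josse (2023), the exactly centered variables $W^\star=W-\pi(X)$ and $Y^\star=Y-m(X)$ are available. They have conditional mean zero given $X$, with $\mathbb E[W^{\star2}\mid X]=w(X)$ and $\mathbb E[W^\star Y^\star\mid X]=w(X)\tau(X)$.

The model and the tuning may vary with $n$, subject to $\log p=o(\log n)$, and bounds hold for $n$ large enough. Positive constants $c,C$ may change between lines. They depend on $\eta,b$, the constants $\beta,\gamma,K$ below, and the fixed parameters of an example, but not on the sample size or any number of variables. Norms refer to the uniform measure.

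## 2 Variable Importance after Removing a Confounder

### 2.1 Theoretical Definition

The removed variable is always $X^{(1)}$. With $Z=X^{(-1)}$, set
$$\theta(Z)=\mathbb E[\tau(X)\mid Z],\qquad v(Z)=\mathbb E[w(X)\mid Z],\qquad t(Z)=\frac{\mathbb E[w(X)\tau(X)\mid Z]}{v(Z)}.\tag{1}$$
The importance of $X^{(1)}$ and its uncorrected counterpart are
$$\mathrm I=\frac{\mathbb E[(\tau(X)-\theta(Z))^2]}{\mathbb V[\tau(X)]},\qquad \mathcal I=\frac{\mathbb E[(\tau(X)-t(Z))^2]}{\mathbb V[\tau(X)]}.$$
The second quantity is the limit in Theorem 5 of Bénard and Josse (2023). A conditional form of the classical Kantorovich inequality compares them.

**Proposition 1.** *If Assumption 1 holds and $0<\mathbb V[\tau(X)]<\infty$, then*
$$\mathrm I\le\mathcal I\le\Gamma_\eta\,\mathrm I,\qquad\Gamma_\eta=\frac{(1+4w_\eta)^2}{16w_\eta},$$
*and $\Gamma_\eta$ cannot be replaced by a smaller constant.*

### 2.2 Causal Random Forests

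A forest is trained on an input $Z$, a treatment $A$ and an outcome $B$, with $\mathbb E[A\mid Z]=\mathbb E[B\mid Z]=0$. Its *weight* is $v=\mathbb E[A^2\mid Z]$ and its *target* is $t=\mathbb E[AB\mid Z]/v$. The *initial* forest uses $(X,W^\star,Y^\star)$, so that $(v,t)=(w,\tau)$. The *retrained* forest uses $(X^{(-1)},W^\star,Y^\star)$, so that $(v,t)$ is given by (1).

Consider a split of a node with $N$ points into children with $N'$ and $N''$ points. Let $\bar A,\bar B,\hat t$ be the means and the least-squares slope in the node. The gradient criterion of Athey et al. (2019) is proportional to
$$N'N''(\bar\rho'-\bar\rho'')^2,\qquad\rho_i=(A_i-\bar A)\big(B_i-\bar B-\hat t(A_i-\bar A)\big),$$
where $\bar\rho',\bar\rho''$ are means over the children. Their exact criterion is proportional to $N'N''(\hat t'-\hat t'')^2$. We allow either one, with ties and undefined values resolved arbitrarily.

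**Specification 1.** Fix $\beta\in(0,1/2)$, $\gamma\in(0,1/5]$ and $K\ge2b$.

- Each of $M\ge n^\beta$ trees draws disjoint splitting and estimation subsamples, each of size $a\in[n^\beta,n^{1-\beta}]$.
- A node is split if and only if it has at least $k$ splitting points, where $2\le k\le\sqrt a$.
- Each node independently draws a number $Q\ge1$ from a common law, and then a uniform set of $Q$ candidate inputs. The criterion is maximized over the *admissible* splits along these inputs, namely those with $N',N''\ge\gamma N$.

Let $q$ be the probability that a given input is a candidate, minimized over the forests in use. The default law of $Q$ in `grf` gives $q\asymp p^{-1/2}$. The random-split condition of Bénard and Josse (2023) holds when $\mathbb P(Q=1)>0$.

For a function $F$ of an observation, each tree averages $F$ over the estimation points in the leaf containing $z$. The forest-weighted average $\langle F\rangle(z)$ is the mean of these values over the trees whose leaf is nonempty. The causal forest estimate is
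$$\left[\frac{\langle AB\rangle-\langle A\rangle\langle B\rangle}{\langle A^2\rangle-\langle A\rangle^2}\right]_K,\tag{2}$$
where $[\cdot]_K$ truncates to $[-K,K]$. Empty means and undefined ratios are set to zero.

### 2.3 Variable Importance Algorithms

**Corrected forests.** Let $\hat\tau$ be the initial forest. As in Theorem 3 of Bénard and Josse (2023), the retrained forest is grown on an independent sample. Their corrected estimate is
$$\hat\theta=\left[\frac{\langle AB\rangle-\langle A\rangle\langle B\rangle-\big(\langle A^2\hat\tau\rangle-\langle A^2\rangle\langle\hat\tau\rangle\big)}{\langle A^2\rangle-\langle A\rangle^2}\right]_K.\tag{3}$$
Let $\hat\theta^{(0)}$ be the same construction with no input removed. With $\mathbb P_n$ the average over $n$ fresh inputs, their importance estimate is
$$\mathrm I_n=\frac{\mathbb P_n(\hat\tau-\hat\theta)^2-\mathbb P_n(\hat\tau-\hat\theta^{(0)})^2}{\mathbb P_n(\hat\tau-\mathbb P_n\hat\tau)^2}.$$

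**Standardized forests.** The trees in (3) are grown for $t$, although they are used to estimate $\theta$. The following variant applies the reweighting mentioned in Section 1.1 before any split is made.

> **Algorithm 1.**
> 1. Set $A=W^\star/\sqrt{w(X)}$ and $B=Y^\star/\sqrt{w(X)}$.
> 2. Fit (2) with input $X$ to get $\tilde\tau$, and with input $X^{(-1)}$ to get $\tilde\theta$.
> 3. Return $\mathrm J_n=\mathbb P_n(\tilde\tau-\tilde\theta)^2/\mathbb P_n(\tilde\tau-\mathbb P_n\tilde\tau)^2$.

These two forests have weight $1$ and targets $\tau$ and $\theta$, so they need no corrective term.

## 3 Theoretical Properties

Assumptions 1 and 2 and Specification 1 are in force from now on. For a box $R$, write $|R|$ for its volume, $\ell_j(R)$ for its sides, and $g_R$ for the mean of a function $g$ over $R$. For a tree $T$, let $R_T(z)$ be the leaf containing $z$. It receives an estimation point with probability $e_T(z)=1-(1-|R_T(z)|)^a$. With $Z$ independent of $T$, define
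$$e(z)=\mathbb E[e_T(z)],\qquad\mathcal Kg(z)=\frac{\mathbb E[e_T(z)\,g_{R_T(z)}]}{e(z)},\qquad\mathcal V(g)=\mathbb E\big[(g(Z)-g_{R_T(Z)})^2\big].$$
A subscript $0$ refers to the initial forest. Put $\nu=a/n+1/M$ and $\epsilon_n=(\nu+\mathcal V_0(\tau))^{1/8}$. The error of the importance is governed by the retrained partitions.

**Proposition 2.** *We have $\mathbb E\|\hat\tau-\tau\|_1\le C\epsilon_n^2$. If $\epsilon_n\to0$ and $\mathcal K$ is the operator of the retrained forest, then*
$$\mathrm I_n=\mathrm I+\frac{\|\theta-\mathcal K\theta\|_2^2}{\mathbb V[\tau(X)]}+O_P(\epsilon_n).$$

The cell-diameter argument of Meinshausen (2006) and Wager and Athey (2018) then gives a rate.

**Theorem 1.** *Let $\tau$ be $\Lambda_j$-Lipschitz in coordinate $j$, with $\sum_j\Lambda_j^2\le b$. If $\mathbb P(Q=1)\ge\beta$ and $p=o(\log n)$, then $\mathrm I_n-\mathrm I=O_P(n^{-c/p})$.*

This bound uses only the nodes with a single candidate, so one may hope that greedy splits do much better. To study them, set $t[R]=(vt)_R/v_R$. The *contrast* of a split of $R$ into $R',R''$ is $\Delta=|t[R']-t[R'']|$, and $\Delta_j(R)$ denotes the contrast of the midpoint split along $j$.

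**Theorem 2.** *Let $S,D$ be disjoint sets of $s\ge1$ and $r\ge1$ inputs of a forest, and let $\lambda\in(0,1]$ and $\Lambda\ge0$. Suppose that in every box $R$, we have $\Delta_j(R)\ge\lambda\ell_j(R)$ for $j\in D$, and every split along $j\in S$ has contrast at most $\Lambda\ell_j(R)$. Then, for every law of $Q$,*
$$H:=\mathbb E\sum_{j\in S}\log\frac1{\ell_j(R_T(Z))}\le\frac{Cs\log a}{r}+s\log\Big(1+\frac{C\Lambda}\lambda\Big)+\log\frac{Cp\log(ap)}{\lambda^2}.$$

The strength $\lambda$ enters only through its logarithm, so very weak dependence of $t$ on $r$ variables keeps the cells wide in the directions $S$. By (1), removing a confounder can create such dependence on *instruments*, that is, variables affecting only treatment assignment. The targets $\tau$ and $\theta$ do not depend on them.

For upper bounds, we use a version of the sufficient impurity decrease condition of Chi et al. (2022); see also Mazumder and Wang (2023).

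**Definition 1.** A pair $(v,t)$ has *impurity decrease* $\kappa\in(0,1]$ if $\max_j\Delta_j(R)^2\ge\kappa\,\mathbb V[t(Z)\mid Z\in R]$ for every box $R$.

**Theorem 3.** *(i) If $(w,\tau)$ has impurity decrease $\kappa$, then $\epsilon_n\le Cn^{-cq\kappa}$.*

*(ii) If $(1,\tau)$ and $(1,\theta)$ have impurity decrease $\kappa$, and $q\kappa\log n\to\infty$, then $\mathrm J_n-\mathrm I=O_P(n^{-cq\kappa})$ for every propensity score satisfying Assumption 1.*

## 4 Examples

In both examples, $Y=\mu(X)+W\tau(X)+\varepsilon$, where $\mu$ is any bounded Lipschitz function and $\varepsilon$ is bounded, centered and independent of $(X,W)$. The inputs are the confounder $u=x^{(1)}$, the modifiers $S=\{2,\dots,s+1\}$, and the set $D$ of the remaining $r=p-s-1\ge1$ variables. Put
$$\psi(x)=\frac1r\sum_{j\in D}\big(x^{(j)}-\tfrac12\big).$$

### 4.1 A Linear Model

**Example 1.** Take $s=1$ and
$$\tau(x)=x^{(1)}+x^{(2)},\qquad\pi(x)=\tfrac12+\tfrac14\big(u-\tfrac12+\psi(x)\big)+\varpi(x).$$
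Here $\varpi$ is any function whose supremum norm and coordinatewise Lipschitz constants are at most $c_*/p$, for a small absolute constant $c_*$. The main case is $\varpi=0$; the perturbation shows that no exact cancellation is involved. We have $\mathrm I=1/2$ and may take $\eta=1/5$.

**Theorem 4.** *There are constants $c,C_1,C_2>0$, independent of $p$, such that the following holds in Example 1 for every fixed $p$ and fixed laws of $Q$.*

*(i) $\mathbb E\|\hat\tau-\tau\|_1=O(n^{-cq})$ and $\mathrm J_n-\mathrm I=O_P(n^{-cq})$.*

*(ii) If $qp\ge C_2$, then $\mathbb P\big(\mathrm I_n-\mathrm I\ge n^{-C_1/p}\big)\to1$.*

The condition in (ii) only asks that the mean number of candidates exceed a constant. Suppose, for instance, that each node tries either one input or all of them, with equal probabilities. For large $p$, Theorems 1 and 4 then place the error of $\mathrm I_n$ between $n^{-C/p}$ and $n^{-c/p}$, while $\hat\tau$ and $\mathrm J_n$ converge at rate $n^{-c}$. Greedy splitting therefore does not improve the order of the exponent in Theorem 1.

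### 4.2 Maximal Inflation up to Exponential Sample Sizes

**Example 2.** Given parameters $\alpha,\iota,\delta,b_0,y_0>0$, define
$$\xi(x)=\frac1{\sqrt s}\sum_{j\in S}\big(x^{(j)}-\tfrac12\big),\qquad\sigma(y)=\frac1{1+\exp(-b_0(y-y_0))},\qquad\varphi=\sigma(\xi).$$
Let $f(u)=\max\{-1,\min\{1,(u-u_0)/\iota\}\}$, where $2u_0=1-\alpha(1-4\iota/3)$. Fix a Lipschitz function $h$ supported in $[1/2,1]$, with $|h|\le1$ and $\int h=0<\int uh$. With $\bar w=(1+4w_\eta)/8$, set
$$\tau=f(u)\varphi+\delta u,\qquad w=\bar w\big(1-\alpha f(u)\big)+\delta h(u)\psi,\qquad\pi=\frac{1-\sqrt{1-4w}}2.$$

**Theorem 5.** *Let $\eta\in(0,1/2)$ and $\varepsilon_0>0$. The parameters of Example 2 and an integer $s_0$ can be fixed so that, for all $s\ge s_0$ and $r\ge1$, Assumptions 1 and 2 hold, $\tau$ and $\pi$ are uniformly Lipschitz, and*
$$\mathrm I\le1/\Gamma_\eta+\varepsilon_0,\qquad\mathcal I\ge1.$$

*(i) If $\log p=o(s)$, $s=o(q\log n)$ and $\log n=o(p)$, then*
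$$\mathbb E\|\hat\tau-\tau\|_1\to0,\qquad\mathrm J_n-\mathrm I\xrightarrow{P}0,\qquad\text{but}\qquad\mathrm I_n\xrightarrow{P}1.$$
*Moreover, for all uniformly bounded functions $F_n$ of $(X,W,Y)$, the averages given by the retrained forest satisfy $\liminf\mathbb E\|\langle F_n\rangle-\theta\|_1>0$.*

*(ii) If $\mathbb P(Q=1)\ge\beta$ and $p=o(\log n)$, then $\mathrm I_n-\mathrm I\xrightarrow{P}0$.*

*(iii) The conclusions of (i) also hold for fixed $s\ge s_0$ and $r\ge9$, if all inputs are candidates at every node and $k=\lfloor\sqrt a\rfloor$.*

Since $1/\Gamma_\eta\le16\eta$, the true importance can be arbitrarily small. With $s=\lceil\log^2p\rceil$ and $q$ bounded below, the forest and Algorithm 1 succeed once $\log n\gg\log^2p$, while $\mathrm I_n$ stays near $1$ as long as $\log n\ll p$. By Proposition 1, this inflation is as large as that of the uncorrected limit can ever be. The last claim of (i) shows that averaging a different score with the same weights cannot help, even the true $\tau$ or an exact doubly robust score.

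Parts (ii) and (iii) together show that the random-split condition matters for the importance, although the initial forest is consistent without it here.

The simulations of Bénard and Josse (2023) could not reveal this phenomenon. In their first two experiments $\pi\in\{0.4,0.6\}$, so $w$ is constant and $t=\theta$. In the third, $\theta$ is constant once the confounder is removed, so $\mathcal K\theta=\theta$ for any partitions.

## 5 Conclusion

An accurate causal forest does not guarantee an accurate corrected importance. The convergence exponent can be of order $1/p$, and the worst-case inflation of the uncorrected measure can persist until the sample size is exponential in $p$.

In practice, the adjustment for overlap should be made before the retrained trees are grown. Algorithm 1 does so, at the price of dividing by $\sqrt w$. Regressing the fitted effect on the remaining inputs, as Hines et al. (2022) propose, also aims the splits at $\theta$ and is not subject to our lower bounds.

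Our results are asymptotic, and determine exponents only up to constant factors. The upper bounds assume exact centering and uniform inputs. Extending them to estimated nuisance functions and dependent inputs remains open.

## References

Athey, S., Tibshirani, J., and Wager, S. (2019). Generalized random forests. *Annals of Statistics*, 47.

Bénard, C. and Josse, J. (2023). Variable importance for causal forests: breaking down the heterogeneity of treatment effects. arXiv preprint, August 2023.

Cattaneo, M. D., Klusowski, J. M., and Yu, R. R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50.

Fisher, A. (2023). The connection between R-learning and inverse-variance weighting for estimation of heterogeneous treatment effects. arXiv preprint.

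Hines, O., Diaz-Ordaz, K., and Vansteelandt, S. (2022). Variable importance measures for heterogeneous causal effects. arXiv:2204.06030.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. *NeurIPS*.

Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research*, 7.

Morzywołek, P., Decruyenaere, J., and Vansteelandt, S. (2023). On weighted orthogonal learners for heterogeneous treatment effects. arXiv:2303.12687.

Niu, Y. (2026). Representation multiplicity in causal forests. arXiv:2609.12406.

Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv preprint.

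Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv preprint.

## Appendix A. Proofs of Propositions 1–2 and Theorems 1–5

Every forest considered has $|A|,|B|\le C$, $w_\eta\le v\le1$ and $|t|\le K$. Lemmas 1 and 2 apply to each of them. The first uses the box approximation idea of Wager and Walther (2015). Set $L=p\log(ap)$.

**Lemma 1.** *There are constants $c_0,C_0$ and an event $\mathcal G$ of probability at least $1-1/a$, determined by the splitting subsample, on which every box $R$ with $N\ge C_0L$ points has the following properties.*

*(a) $|R|\ge1/a$, and both children of an admissible split have volume at least $\gamma|R|/2$.*

*(b) For every candidate set $J$, the selected split has contrast $\Delta\ge c_0\max_{j\in J}\Delta_j(R)-C_0\sqrt{L/N}$.*

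*Proof.* Each box lies between two boxes $R^-\subset R^+$ of the grid with mesh $1/(ap)$, where $R^-$ may be empty and $|R^+\setminus R^-|\le2/a$. There are at most $\exp(8L)$ such pairs. Apply Bernstein's inequality and a union bound to $\mathbf 1_{R^+\setminus R^-}$ and to $F\mathbf 1_{R^-}$, for $F\in\{1,A,B,A^2,AB\}$. With probability at least $1-1/a$, all boxes satisfy
$$\Big|\sum_{i:Z_i\in R}F_i-a|R|\,\mathbb E[F\mid Z\in R]\Big|\le C\big(\sqrt{a|R|L}+L\big).$$
Consequently, if either $N$ or $a|R|$ exceeds a large multiple of $L$, their ratio is $1+O(\sqrt{L/N})$, and the empirical means in $R$ have error $O(\sqrt{L/N})$. For large $C_0$, this applies to $R$, to its halves, and to the children of its admissible splits. This proves (a), and shows that midpoint splits are admissible.

Since $v\ge w_\eta$, the slopes in $R,R',R''$ equal $t[R],t[R'],t[R'']$ up to $O(\sqrt{L/N})$. Up to the same error, $\bar\rho'-\bar\rho''$ equals
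$$v_{R'}(t[R']-t[R])-v_{R''}(t[R'']-t[R])=\frac{v_{R'}v_{R''}}{v_R}\big(t[R']-t[R'']\big).$$
Also $\sqrt{N'N''}/N\in[\gamma,1/2]$. For every admissible split, the square root of either criterion, divided by $N$, thus lies between $c\Delta-C\sqrt{L/N}$ and $C\Delta+C\sqrt{L/N}$. Comparing the selected split with the midpoint splits gives (b). ∎

**Lemma 2.** *(a) For $x>0$, $\mathbb P(e_T(Z)\le x)\le2x$ and $\mathbb P(e(Z)\le x)\le8x$.*

*(b) If $G_T(z)$ is bounded by a constant, then $\|\mathbb E[e_TG_T]/e\|_1\le C(\mathbb E|G_T(Z)|)^{1/2}$.*

*(c) If $F$ is bounded by a constant and $g=\mathbb E[F\mid Z]$, then $\mathbb E\|\langle F\rangle-\mathcal Kg\|_1\le C\nu^{1/4}$.*

*Proof.* (a) We may assume $x\le1/2$. A tree has at most $a$ leaves, so those of volume at most $2x/a$ cover a volume of at most $2x$. On the others, $e_T>1-\exp(-2x)\ge x$. If $e(z)\le x$, Markov's inequality gives $\mathbb P(e_T(z)\le2x)\ge1/2$, and the second bound follows by integration.

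(b) The function is bounded everywhere, and its absolute value is at most $\mathbb E|G_T(z)|/x$ where $e(z)>x$. Its norm is therefore at most $Cx+\mathbb E|G_T(Z)|/x$. Optimize over $x$.

(c) Let $\Sigma_F(z)$ be the average over all $M$ trees of the leaf means of $F$, with empty leaves counted as zero. Then $\Sigma_F=\Sigma_1\langle F\rangle$, and $\mathbb E\Sigma_F=e\,\mathcal Kg$ because the estimation points are independent of the tree.

Given the data, the trees are independent, and the mean of $\Sigma_F(z)$ is a U-statistic of order $2a$. Its variance is at most $2a/n$ times that of its kernel (Hoeffding, 1948). Hence $\mathbb V[\Sigma_F(z)]\le C\nu$. The identity
$$e\,(\langle F\rangle-\mathcal Kg)=(e-\Sigma_1)\langle F\rangle+(\Sigma_F-\mathbb E\Sigma_F)$$
gives $\mathbb E|\langle F\rangle(z)-\mathcal Kg(z)|\le C\sqrt\nu/e(z)$. Conclude as in (b). ∎

For bounded $g$, part (b) yields
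$$\|\mathcal Kg\|_1\le C\|g\|_1^{1/2},\qquad\|\mathcal Kg-g\|_1\le C\mathcal V(g)^{1/4},\qquad\|\mathcal K(vg)-g\,\mathcal Kv\|_1\le C\mathcal V(g)^{1/4}.\tag{4}$$
For the last bound, take $G_T(z)=(v\cdot(g-g(z)))_{R_T(z)}$, which satisfies $\mathbb E|G_T(Z)|\le\sqrt{2\mathcal V(g)}$.

**Proof of Proposition 1.** We have $t-\theta=\mathrm{Cov}[\tau,w\mid Z]/v$ and $\mathcal I=\mathrm I+\mathbb E[(t-\theta)^2]/\mathbb V[\tau]$. Since $(1/4-w)(w-w_\eta)\ge0$,
$$\frac{\mathbb V[w\mid Z]}{v^2}\le\frac{(1/4-v)(v-w_\eta)}{v^2}\le\frac{(1/4-w_\eta)^2}{w_\eta}=\Gamma_\eta-1,$$
where the second step maximizes a quadratic in $1/v$. Cauchy–Schwarz gives $(t-\theta)^2\le(\Gamma_\eta-1)\mathbb V[\tau\mid Z]$, and the inequality follows. Sharpness follows from the first claim of Theorem 5. ∎

**Proof of Proposition 2.** If $y\ge w_\eta$ and $|x/y|\le K$, then for all $x',y'$,
$$\big|[x'/y']_K-x/y\big|\le C(|x'-x|+|y'-y|),\tag{5}$$
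as one sees by separating the cases $|y'-y|\ge w_\eta/2$ and $|y'-y|<w_\eta/2$.

By Lemma 2(c), the numerator and denominator of (2) are within $C\nu^{1/4}$ of $\mathcal K(vt)$ and $\mathcal Kv$ in expected $L^1$ norm. With (4) and (5), this gives
$$\mathbb E\|\text{estimate (2)}-t\|_1\le C(\nu+\mathcal V(t))^{1/4}.\tag{6}$$
In particular, $\mathbb E\|\hat\tau-\tau\|_1\le C\epsilon_n^2$.

For (3), condition on $\hat\tau$, which is bounded and independent of the retraining sample. By Lemma 2(c), the first bound in (4) and Jensen's inequality, $\langle A^2\hat\tau\rangle$ and $\langle\hat\tau\rangle$ are within $C\epsilon_n$ of $\mathcal K(vt)$ and $\mathcal K\theta$ in expected $L^1$ norm. The two terms $\mathcal K(vt)$ cancel, so the numerator of (3) is within $C\epsilon_n$ of $\mathcal Kv\cdot\mathcal K\theta$. By (5), $\mathbb E\|\hat\theta-\mathcal K\theta\|_1\le C\epsilon_n$. The same argument with no input removed, followed by (4), gives $\mathbb E\|\hat\theta^{(0)}-\tau\|_1\le C\epsilon_n$.

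All these functions are bounded, and the averages $\mathbb P_n$ have error $O_P(n^{-1/2})$. The denominator of $\mathrm I_n$ is therefore $\mathbb V[\tau]+O_P(\epsilon_n)$, and its numerator is $\|\tau-\mathcal K\theta\|_2^2+O_P(\epsilon_n)$. Finally, $\|\tau-\mathcal K\theta\|_2^2=\|\tau-\theta\|_2^2+\|\theta-\mathcal K\theta\|_2^2$. ∎

**Proof of Theorem 1.** Let $d_0=\lfloor\log a/(2\log(1/\gamma))\rfloor$. Nodes of depth at most $d_0$ have at least $\sqrt a\ge\max(k,C_0L)$ points. At each of them, the candidate set is $\{j\}$ with probability at least $\beta/p$. On $\mathcal G$, side $j$ is then multiplied by at most $1-\gamma/2$. Thus, in either forest,
$$\mathbb E[\ell_j(R_T(Z))^2]\le\Big(1-\frac{\beta\gamma}{2p}\Big)^{d_0}+\frac1a\le Cn^{-c/p}.$$
By independence of the inputs, $\theta$ inherits the Lipschitz constants of $\tau$. The Efron–Stein inequality bounds the variance of either function on a box by $\sum_j\Lambda_j^2\ell_j^2$. Hence $\mathcal V_0(\tau)$ and $\mathcal V(\theta)$ are $O(n^{-c/p})$. Apply (4) and Proposition 2. ∎

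**Proof of Theorem 2.** Follow the path of $Z$ down the tree. Given the tree, $Z$ is uniform in each node it reaches. A split along $j$ with volume fractions $x$ and $1-x$ increases $\log(1/\ell_j)$ on average by
$$\mathrm{ent}(x)=-x\log x-(1-x)\log(1-x)\le\log2.$$
Below a node with $N$ points there are at most $N$ leaves. The mean increase of $\sum_j\log(1/\ell_j)$ below it is the entropy of the leaf reached, and so is at most $\log N$. (Leaf entropy is also the tool of Tan et al., 2022.) In particular, $\mathcal G^c$ contributes at most $(\log a)/a$ to $H$.

Fix a splitting subsample in $\mathcal G$. Call a node *large* if it has at least
$$N_0=\max\{C_0,(2C_0/c_0)^2\}\,La^{4/r}/\lambda^2$$
points. Call $i\in D$ *long* in a node if $\ell_i\ge a^{-2/r}$. A large node has volume at least $1/a$, so it has at least $r/2$ long coordinates. We divide the splits along $S$ into three classes.

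*Large nodes with a long candidate.* By Lemma 1(b), the selected contrast is at least $c_0\lambda a^{-2/r}/2$. If $\Lambda=0$, the split is not along $S$. Otherwise, a split along $j\in S$ requires $\ell_j\ge c_0\lambda a^{-2/r}/(2\Lambda)$, and leaves at least a fraction $\gamma/2$ of this length. Apply this to the last such split along $j$ on the path. The contribution of this class to $\log(1/\ell_j)$ is then at most
$$\log(1+C\Lambda/\lambda)+2(\log a)/r.$$

*Large nodes without a long candidate.* Let $\mathcal L$ be the set of long coordinates, which is determined before the candidates are drawn. A split along $j\in S$ requires $j$ to be the only candidate in $\mathcal L\cup\{j\}$. By symmetry, this has probability at most $1/(|\mathcal L|+1)\le2/r$. Each child keeps at most a fraction $1-\gamma$ of the points, so a path has at most $(\log a)/\gamma$ splits. The mean contribution for each $j$ is therefore at most $2\log2\cdot(\log a)/(\gamma r)$.

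*Other nodes.* These form the final part of the path. Their mean contribution, over all coordinates together, is at most $\log N_0$.

Adding the contributions proves the theorem. ∎

**Proof of Theorem 3.** Consider a forest whose pair $(v,t)$ has impurity decrease $\kappa$, and fix a splitting subsample in $\mathcal G$. The impurity $U(R)=\int_Rv\,(t-t[R])^2$ is within constant factors of $|R|\,\mathbb V[t\mid R]$. At depth less than $d_0$, an admissible split reduces it by
$$\frac{|R'||R''|}{|R|}\,\frac{v_{R'}v_{R''}}{v_R}\,\Delta^2\ge c|R|\Delta^2.$$
With probability at least $q$, a coordinate maximizing $\Delta_j(R)$ is a candidate. Lemma 1(b) then gives $\Delta^2\ge c_0^2\kappa\mathbb V[t\mid R]/2-C_0^2L/\sqrt a$. The expected total impurity $U_i$ at depth $i<d_0$ thus satisfies
$$U_{i+1}\le(1-cq\kappa)U_i+CL/\sqrt a.$$
Later splits cannot increase the impurity. Since $L=n^{o(1)}$,
$$\mathcal V(t)\le C\big(\exp(-cq\kappa d_0)+d_0L/\sqrt a+1/a\big)\le Cn^{-cq\kappa}.$$
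This proves (i). For (ii), apply this bound and (6) to both standardized forests, and conclude as in Proposition 2. ∎

The next lemma is used in both examples.

**Lemma 3.** *Let $\tau=f(u)\varphi+\delta u$, where $f$ is nondecreasing and Lipschitz, and $\varphi\in[0,1]$ depends only on the coordinates in $S$. Let $v\in[w_\eta,1]$ not depend on these coordinates. For the pair $(v,\tau)$ and a box $R$, write $\tilde f=(vf)_R/v_R$. Then*
$$\Delta_1(R)\ge c\ell_1(R),\qquad\mathbb V[\tau\mid R]\le C\ell_1(R)^2+2\tilde f^{\,2}\,\mathbb V[\varphi\mid R],$$
*and $\Delta_j(R)=|\tilde f|\,|\varphi_{R'}-\varphi_{R''}|$ for the halves $R',R''$ along $j\in S$.*

*Proof.* Under the density proportional to $v$ on a box, the coordinates in $S$ are uniform and independent of the others. So $\tau[R]=\tilde f\varphi_R+\delta\tilde u$, with $\tilde u=(vu)_R/v_R$. A split along $S$ changes neither $\tilde f$ nor $\tilde u$, which gives the last claim.

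Passing from the lower to the upper half along $u$ leaves $\varphi_R\ge0$ unchanged, does not decrease $\tilde f$, and increases $\tilde u$ by at least $w_\eta\ell_1/4$. This gives the first claim. For the second, $\tau-\tilde f\varphi-\delta\tilde u$ is bounded by $C\ell_1$ on $R$. ∎

**Proof of Theorem 4.** Suppose first that $\varpi=0$. Then $w=1/4-(u-1/2+\psi)^2/16$. Integrating over $u$ gives, for the retrained forest,
$$v=\frac{47-12\psi^2}{192},\qquad t[R]=\frac12+(x^{(2)})_R-\frac{2\psi_R}{47-12(\psi^2)_R}.$$
Every split along coordinate $2$ has contrast $\ell_2/2$. The halves along $j\in D$ are translates of each other. The translation changes $\psi$ by $y=\ell_j/(2r)$, and changes $\psi^2$ by at most $y$, since $|\psi|\le1/2$. Hence
$$\Delta_j(R)\ge\Big(\frac2{47}-\frac{12}{44^2}\Big)y\ge\frac{\ell_j}{60r}.$$
For the pairs $(w,\tau)$ and $(1,\tau)$, Lemma 3 with $f=1$, $\varphi=x^{(2)}$ and $\delta=1$ gives $\Delta_1\ge c\ell_1$ and $\Delta_2=\ell_2/2$.

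Adding $\varpi$ changes $v$ and $vt$, in either forest, by functions with supremum norm and coordinatewise Lipschitz constants $O(c_*/p)$. For a split along $j$, we have
$$t[R'']-t[R']=\frac{\big((vt)_{R''}-(vt)_{R'}\big)-t[R']\,(v_{R''}-v_{R'})}{v_{R''}}.$$
The two differences on the right are $O(\ell_j)$ and change by $O(c_*\ell_j/p)$. The other factors change by $O(c_*/p)$. Contrasts therefore change by $O(c_*\ell_j/p)$.

For small $c_*$, Theorem 2 thus applies to the retrained forest with $\lambda=1/(120r)$ and $\Lambda=1$. Moreover, $\mathbb V[\tau\mid R]=(\ell_1^2+\ell_2^2)/12$ and $\theta=1/2+x^{(2)}$, so $(w,\tau)$, $(1,\tau)$ and $(1,\theta)$ all have impurity decrease $c$. Theorem 3 and Proposition 2 give (i), with $\epsilon_n=O(n^{-cq})$.

For (ii), $e_T$ is constant on each leaf, so
$$\tfrac32\|\theta-\mathcal K\theta\|_2\ge\int e\,\theta\,(\theta-\mathcal K\theta)=\tfrac1{12}\,\mathbb E\big[e_T(Z)\,\ell_2(R_T(Z))^2\big].$$
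By Lemma 2(a), the event $\{e_T(Z)>1/4\}$ has probability at least $1/2$. Given this event, $\log(1/\ell_2)$ has mean at most $2H$. By Jensen's inequality, the last expectation is at least $\exp(-4H)/8$. Thus $\|\theta-\mathcal K\theta\|_2^2\ge c\exp(-8H)$.

For fixed $p$, Theorem 2 gives $H\le C(\log n)/p+O(\log\log n)$. Hence $\|\theta-\mathcal K\theta\|_2^2\ge n^{-C_1/p}$ for large $n$. Since $\mathbb V[\tau]=1/6$, Proposition 2 yields
$$\mathrm I_n-\mathrm I\ge6n^{-C_1/p}-O_P(n^{-cq}).$$
Take $C_2=2C_1/c$. ∎

**Proof of Theorem 5.**

*Step 1: parameters.* Let $\alpha_\eta=(1-4w_\eta)/(1+4w_\eta)$. Then
$$\bar w(1-\alpha_\eta)=w_\eta,\qquad\bar w(1+\alpha_\eta)=1/4,\qquad1-\alpha_\eta^2=1/\Gamma_\eta.$$
Take $\alpha<\alpha_\eta$, and $\iota$ small enough that $[u_0-\iota,u_0+\iota]\subset(0,1/2)$. Direct integration gives $f_2:=\int f^2=1-4\iota/3$ and $f_1:=\int f=\alpha f_2$. Since $f=1$ on the support of $h$,
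$$\int f(1-\alpha f)=\int fh=0.\tag{7}$$
We have $\theta=f_1\varphi+\delta/2$. With $\omega=(\mathbb E\varphi)^2/\mathbb E\varphi^2$, the importance at $\delta=0$ is
$$\frac{(f_2-f_1^2)\,\mathbb E\varphi^2}{f_2\,\mathbb E\varphi^2-f_1^2(\mathbb E\varphi)^2}\le\frac{1-\alpha^2f_2}{1-\omega}.$$
As $s\to\infty$ and then $b_0\to\infty$, the central limit theorem shows that $\mathbb E\varphi$, $\mathbb E\varphi^2$ and $\omega$ tend to $\mathbb P(\mathcal N(0,1/12)>y_0)$.

Choose $\alpha$ close to $\alpha_\eta$, $\iota$ small, and then $y_0$, $b_0$ and $s_0$ large, in this order. For all $s\ge s_0$, the displayed bound is at most $1/\Gamma_\eta+\varepsilon_0/2$, and $\mathbb V[\tau]\ge\mathbb V[\theta]\ge c$. A positive $\delta$ changes $\mathrm I$ by $O(\delta)$, uniformly in $s$ and $r$. Fix $\delta$ so small that $\mathrm I\le1/\Gamma_\eta+\varepsilon_0$ and $w$ stays in a compact subset of $(w_\eta,1/4)$.

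The squared coordinatewise Lipschitz constants of $\tau$ and $\pi$ then have bounded sums. The assumptions hold for some fixed $b$, and (ii) follows from Theorem 1.

*Step 2: the retrained target.* By (7) and $\int h=0$,
$$v=\bar w(1-\alpha f_1),\qquad vt=\delta\bar w\int u(1-\alpha f)+\delta^2\psi\int uh.$$
So $v$ is constant and $t$ is a nonconstant affine function of $\psi$. Theorem 2 applies with $\Lambda=0$ and $\lambda=c/r$. Also $t(Z)$ is independent of $\tau(X)$, which gives $\mathcal I\ge1$.

*Step 3: the other forests are accurate.* Fix a box $R$, and let $\ell=\max_{j\in S}\ell_j(R)$ and $\zeta=\xi-\xi_R$. Hoeffding's inequality gives $\mathbb P(|\zeta|>x\ell\mid R)\le2\exp(-2x^2)$. Since $|\sigma''|\le b_0\sigma'$, the ratio $\sigma'(y+y')/\sigma'(y)$ lies between $\exp(-b_0|y'|)$ and $\exp(b_0|y'|)$. Therefore
$$\mathbb V[\varphi\mid R]\le\sigma'(\xi_R)^2\,\mathbb E\big[\zeta^2\exp(2b_0|\zeta|)\mid R\big]\le C\sigma'(\xi_R)^2\ell^2.$$
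Let $R',R''$ be the lower and upper halves along a coordinate of $S$ with side $\ell$. Translating $R'$ onto $R''$ increases $\xi$ by $\ell/(2\sqrt s)\le1/2$. Also $\mathbb E[|\zeta|\mid R']\le2\mathbb E[|\zeta|\mid R]\le1$. By Jensen's inequality,
$$\varphi_{R''}-\varphi_{R'}\ge\frac{\ell\,\sigma'(\xi_R)}{2\sqrt s}\,\mathbb E\big[\exp(-b_0(|\zeta|+\tfrac12))\mid R'\big]\ge\frac{c\,\ell\,\sigma'(\xi_R)}{\sqrt s}.$$
Thus $(1,\theta)$ has impurity decrease $c/s$. By Lemma 3, so do $(w,\tau)$ and $(1,\tau)$. In both (i) and (iii) we have $q\log n/s\to\infty$. Theorem 3 and Proposition 2 then give $\epsilon_n\to0$ and the claims on $\hat\tau$ and $\mathrm J_n$.

*Step 4: $H/s\to0$.* In case (i), $s=o(p)$, so $r\sim p$, and eventually $L\le p^2$. Theorem 2 gives
$$\frac Hs\le C\,\frac{\log n}{p}+C\,\frac{\log p}{s}\to0.$$
In case (iii), the threshold in the proof of Theorem 2 is $N_0=O(a^{4/9}\log a)<k$. On $\mathcal G$, every split node is large and has a long candidate. As $\Lambda=0$, no split is along $S$. Hence $H\le(\log a)/a\to0$.

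*Step 5: the corrected importance.* Let $\theta^\circ=\theta-\mathbb E\theta$. For an internal node $R$ with children $R',R''$, let $x_R=|R'|/|R|$. The means of $\theta$ along the path of $Z$ form a martingale, so
$$\mathbb E\big[(\theta^\circ_{R_T(Z)})^2\big]=\mathbb E\sum_R|R|\,x_R(1-x_R)\,(\theta_{R'}-\theta_{R''})^2.$$
The last factor is at most $C/s$ for a split along $S$, and zero otherwise. Since $x(1-x)\le\mathrm{ent}(x)$,
$$\mathbb E\big[(\theta^\circ_{R_T(Z)})^2\big]\le\frac Cs\,\mathbb E\sum_{R\text{ split along }S}|R|\,\mathrm{ent}(x_R)=\frac{CH}s\to0.\tag{8}$$
Lemma 2(b) gives $\|\mathcal K\theta-\mathbb E\theta\|_1\to0$. By Proposition 2 and the law of total variance,
$$\mathrm I_n=\mathrm I+\frac{\mathbb V[\theta]}{\mathbb V[\tau]}+o_P(1)=1+o_P(1).$$

*Step 6: other scores.* Let $g=\mathbb E[F_n\mid Z]$. By (8),
$$\int e\,\theta^\circ\,(\mathcal Kg-\mathbb E\theta)=\mathbb E\big[e_T(Z)\,\theta^\circ_{R_T(Z)}\,(g_{R_T(Z)}-\mathbb E\theta)\big]\to0.$$
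By Lemma 2(a), $\int e\,(\theta^\circ)^2\ge x(\mathbb V[\theta]-Cx)\ge c$ for a small fixed $x$. Subtracting shows that $\int e\,\theta^\circ(\theta-\mathcal Kg)\ge c/2$ eventually. Since $e\,\theta^\circ$ is bounded, $\|\theta-\mathcal Kg\|_1$ stays away from zero, and Lemma 2(c) completes the proof. ∎
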